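# The least risk of three layered neural networks on high dimensional normal categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed number of centred normal categories in $\mathbf R^d$ whose covariance matrices are perturbations of the identity of order $d^{-1/2}$. For three layered networks with between $Cd^k$ and $d^{k+1-\delta}$ hidden layer units, the least risk converges, as $d\to\infty$, to the least risk of a polynomial of degree $k$ in the limiting quadratic statistics. For coercive convex losses of polynomial growth, such as the cross entropy, this holds with unrestricted weights and any activation functions of at most exponential growth. For continuous losses with finite limits, such as the square error of a logistic output, it holds for logistic units with inner weights at most $d^\kappa$ and total outer weight at most $\exp(d^\kappa)$, where $\kappa>0$ is small. It follows that, for three explicit normal categories and large $d$, an excess cross entropy $\varepsilon$ at a logistic output costs $d^{\Theta(\log^2(1/\varepsilon))}$ units. For two normal categories $d+1$ units are known to suffice for every $\varepsilon$.

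## 1. Introduction

A logistic output unit gives the a posteriori probability $P(\omega_i|x)$ of a category $\omega_i$ when its input is

$$g_i(x)=\log P(\omega_i|x)-\log(1-P(\omega_i|x)). \tag{1}$$

For two normal categories in $\mathbf R^d$ this function is quadratic. Funahashi [4] showed that $2d$ hidden layer units then give any desired accuracy, and Ito and Srinivasan [6] lowered the number to $d+1$. They remarked in closing that (1) ceases to be a polynomial when there are more categories, and they left open how many units are then needed.

In this paper, we answer this question for centred normal categories whose covariance matrices differ from the identity on the scale $d^{-1/2}$. On this scale the decision problem has a nontrivial limit, described by finitely many quadratic statistics $t(x)$. We prove that a network with between $Cd^k$ and $d^{k+1-\delta}$ units is asymptotically exactly as good as the best polynomial of degree $k$ in $t$ (Theorem 7). For the convex losses specified below, including the cross entropy, the weights are unrestricted and the activation functions need only have at most exponential growth. For the mean square error of a logistic output, and similar bounded losses, we assume logistic units and a bound on the growth of the weights.

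In particular, we exhibit three normal categories for which approximation of (1) within a fixed small $\varepsilon$ in $L^2$-norm takes $d^{\Theta(\log^2(1/\varepsilon))}$ units as $d\to\infty$ (Corollary 8). Thus no bound polynomial in $d$ and $1/\varepsilon$ survives the addition of a third category.

There are two main tools. A network of polynomial size and bounded $L^1$-norm is, after slight smoothing, close in probability to a polynomial of degree about $\log^3d$ (Lemma 5). A polynomial of small degree made of at most $d^{k+1-\delta}$ plane waves behaves, along a typical short ray, as if its degree were $k$ (Lemma 3).

## 2. Bayesian decision and networks in high dimensions

The categories $\omega_1,\dots,\omega_c$ have fixed prior probabilities $\pi_j>0$ and densities $p_j$, and $p=\sum\pi_jp_j$. The input to an output unit of a network with $N\ge1$ hidden layer units is

$$f(x)=a_0+\sum_{i=1}^Na_ih_i(w_i\cdot x+b_i). \tag{2}$$

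Each $h_i$ is a Borel function with $|h_i(s)|\le Ae^{A|s|}$ for some $A$. Both $h_i$ and $A$ may depend arbitrarily on $i$ and $d$. Let $\sigma(s)=(1+e^{-s})^{-1}$. We call (2) *$\kappa$-moderate* if

$$h_i=\sigma,\qquad |w_i|\le d^\kappa,\qquad \sum_{i=1}^N|a_i|\le\exp(d^\kappa).$$

### 2.1 The criterion of Ruck et al. and other risks

For fixed continuous losses $\ell_j:\mathbf R\to[0,\infty)$, the risk is

$$R_d(f)=\sum_{j=1}^c\pi_j\int\ell_j(f(x))p_j(x)dx .$$

We treat two types of losses.

- **(A)** Each $\ell_j$ is convex and of at most polynomial growth, and $\sum_j\ell_j(y)\to\infty$ as $|y|\to\infty$.
- **(B)** Each $\ell_j$ has finite limits at $+\infty$ and $-\infty$.

Let $\xi_j\in\{0,1\}$ be the teacher signal for $\omega_j$, with both values occurring. The cross entropy $\log(1+e^y)-\xi_jy$ and the square error $(y-\xi_j)^2$ of a linear output are of type (A). The square error $(\sigma(y)-\xi_j)^2$ of a logistic output is of type (B). By Ruck et al. [12], its excess over the minimum risk is the squared $L^2(p)$-distance from $\sigma(f)$ to the a posteriori probability. The loss $|\sigma(y)-\xi_j|$ is also of type (B). It gives the probability of error when the answer 1 is drawn with probability $\sigma(f)$.

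### 2.2 Known bounds on the number of units

Ito and Srinivasan [7] later treated several normal categories with a small network from whose outputs the a posteriori probabilities are recovered by a further computation. Safran, Eldan and Shamir [13] approximated radial functions through powers of $|x|^2$. Our upper bound combines this idea with difference quotients as in [4, 6].

Exponential lower bounds for one hidden layer are due to Eldan and Shamir [3] for a heavy-tailed distribution, and to Daniely [2] and Safran, Reichman and Valiant [14] under bounds on the weights. Closer to our setting, Jalali, Nuzman and Saniee [8] treated a normal density used as a discriminant function, and Bortolotto, Ganacim and Oliveira [1] treated radial functions under the normal distribution. Product distributions are treated in [17]. These bounds concern the mean square error of a linear output, for which orthogonal expansions are available. The cross entropy controls $f$ only in $L^1$, and a loss of type (B) controls no norm of $f$.

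Steps at the widths $d^k$ were found by Ghorbani et al. [5] for the mean square error of networks with frozen random inner weights, which fit polynomials of degree $k$ in $x$. Here the inner weights are optimized as well.

### 2.3 Normal categories in high dimensions

We write $\|\cdot\|$ for the Euclidean norm of a matrix or tensor, $\gamma_v$ for $N(0,vI)$ and its density, and $\gamma=\gamma_1$. Fix $r$ and $\theta_1,\dots,\theta_c\in\mathbf R^r$. For each large $d$, let $B_1,\dots,B_r$ be symmetric $d\times d$ matrices with uniformly bounded operator norms, such that $\operatorname{tr}B_a^2=d$ and $\operatorname{tr}B_aB_b=0$ for $a\ne b$. They need not commute. Put $B(\theta)=\sum_a\theta^{(a)}B_a$ and

$$p_j=N\big(0,\ I+\sqrt{2/d}\,B(\theta_j)\big),\qquad t_a(x)=\frac{x\cdot B_ax-\operatorname{tr}B_a}{\sqrt{2d}}. \tag{3}$$

Diagonalization of each linear combination of the $t_a$ and the central limit theorem show that $t=(t_1,\dots,t_r)$ converges in law to $N(\theta_j,I)$ under $p_j$, with all moments bounded. Let $\nu$ be the standard normal density on $\mathbf R^r$. The risks in the limiting problem are

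$$\rho(q)=\sum_j\pi_j\int\ell_j(q(t))\,\nu(t-\theta_j)dt,\qquad \rho_k=\inf\{\rho(q):q\text{ a polynomial of degree}\le k\}.$$

We use the following instance of local asymptotic normality [16]. Let $p_E$ be the density of $N(0,I+E)$, where $\|E-\sqrt{2/d}\,B(\theta)\|\to0$. Then

$$\log(p_E/\gamma)-\big(\theta\cdot t-|\theta|^2/2\big)\to0\ \text{ in }L^2(\gamma),\qquad \|p_E/\gamma\|_{L^2(\gamma)}=O(1). \tag{4}$$

For the first statement, expand $-\frac12\log\det(I+E)+\frac12x\cdot(I-(I+E)^{-1})x$ in $E$. The operator norm of $E$ tends to 0, and $x\cdot Ax$ has variance $2\|A\|^2$ for symmetric $A$. For the second, the squared norm equals $\det(I-E^2)^{-1/2}$.

## 3. Main Theorem

In this section, $d$ is large and $X$ has distribution $\gamma$. Constants $C$ may depend on the fixed data and on $k$, but not on $d$ or the network. The standard facts on normal variables that we use can be found in [9].

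Given $w_1,\dots,w_N$, let $V$ be the space of functions $\sum_i\varphi_i(w_i\cdot x)$ with $\varphi_i$ Borel and of at most exponential growth. It contains (2). It is invariant under translations, dilations and the smoothing $H_vf=f*\gamma_v$. Let $V_D$, $D\ge1$, be the subspace in which the $\varphi_i$ are polynomials of degree at most $D$, so that $\dim V_D\le ND+1$.

For $f\in V$, the function $H_vf$ is a sum of entire plane waves, and its Taylor polynomial of degree $D$ belongs to $V_D$. The $m$-th derivative tensors of $H_vf$ and of members of $V_D$ lie in

$$U_m=\operatorname{span}\{w_1^{\otimes m},\dots,w_N^{\otimes m}\}.$$

### 3.1. Approximation along a ray

The first lemma rests on the rank bound familiar from the method of partial derivatives [11].

**Lemma 1.** Let $T\in U_m$. Form $Z$ by contracting some disjoint pairs of indices of $T$ with matrices of operator norm at most 1, and applying such matrices to the remaining indices. Then $\|Z\|\le\sqrt N\|T\|$.

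*Proof.* Regard $T$ as a matrix whose row index consists of one index from each pair. Its rank is at most $N$. Hence $T=\sum_{i\le N}s_i\,u_i\otimes v_i$ with unit tensors $u_i,v_i$ and $\sum|s_i|\le\sqrt N\|T\|$. By the Cauchy–Schwarz inequality, each $u_i\otimes v_i$ is sent to a tensor of norm at most 1. ∎

Put $\partial_i^*=x_i-\partial_i$. For $G=(G_1,\dots,G_d)$ with components in a Euclidean space, put $\nabla^*G=\sum_i\partial_i^*G_i$. The estimate of $\nabla G$ below, and the use of rotations, go back to Kane [10]. We need the same estimate for $\nabla^*$.

**Lemma 2.** Let $G$ be a polynomial of degree at most $D$ with values in a Euclidean space, and let $\lambda>0$. Then

$$\Pr\big(\|\nabla G(X)\|>\lambda\|G(X)\|\big)\le CD^2/\lambda$$

with an absolute constant $C$. If $G=(G_1,\dots,G_d)$, the same holds with $\nabla^*$ in place of $\nabla$.

*Proof.* A nonzero trigonometric polynomial $v(\alpha)$ of degree at most $n$ is $z^{-n}$ times a polynomial in $z=e^{i\alpha}$ with at most $2n$ roots $z_l$. Thus $|v'/v|\le n+\sum_l|z-z_l|^{-1}$. For $\lambda\ge2n$, the inequality $|v'|>\lambda|v|$ forces $|z-z_l|<4n/\lambda$ for some $l$. For every $\lambda>0$, it therefore holds on a fraction at most $Cn^2/\lambda$ of the circle.

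Let $Y,Z$ be further independent standard normal vectors of the appropriate dimensions. Put $u=\langle G(X),Z\rangle$ in the first case and $u=\langle G(X),Y\otimes Z\rangle$ in the second. The rotation

$$(X,Y)\mapsto(X\cos\alpha+Y\sin\alpha,\ Y\cos\alpha-X\sin\alpha)$$

preserves the distribution. Along it, $u$ is a trigonometric polynomial of degree at most $D+1$ with derivative $\dot u=Y\cdot\nabla_Xu-X\cdot\nabla_Yu$. Averaging over $\alpha$ gives

$$\Pr(|\dot u|>\lambda|u|)\le CD^2/\lambda. \tag{5}$$

Now fix $X$. In both cases $\mathrm Eu^2=\|G\|^2$. In the first case $\mathrm E\dot u^2=\|\nabla G\|^2$. In the second, the mean of $\dot u$ over $Y$ is $-\langle\nabla^*G,Z\rangle$, so that $\mathrm E\dot u^2\ge\|\nabla^*G\|^2$.

Since $\dot u$ has degree at most 3 in $(Y,Z)$, we have $\mathrm E\dot u^4\le9^3(\mathrm E\dot u^2)^2$. By the Paley–Zygmund inequality, $\dot u^2\ge\frac14\mathrm E\dot u^2$ with probability at least an absolute constant $\beta>0$. Moreover, $u^2\le2\|G\|^2/\beta$ with probability at least $1-\beta/2$. Hence, whenever $X$ lies in the event of the lemma, $|\dot u|>\lambda\sqrt{\beta/8}\,|u|$ with conditional probability at least $\beta/2$. The lemma follows from (5). ∎

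**Lemma 3.** Let $Q\in V_D$, let $A$ be symmetric with operator norm at most 1, and let $\lambda\ge1$. Write $Q(x+sAx)=\sum_{m=0}^DF_m(x)s^m$. With probability at least $1-CD^6/\lambda$,

$$\Big|Q(X+sAX)-\sum_{m\le k}F_m(X)s^m\Big|\le25\sqrt N\,(\lambda^2|s|)^{k+1}\,|Q(X)| \tag{6}$$

for all $k\ge0$ and $|s|\le1/(2\lambda^2)$.

*Proof.* For $1\le m\le D$ we have $F_m=\langle x^{\otimes m},T\rangle/m!$, where $T=A^{\otimes m}\nabla^mQ(x)$ is symmetric. Multiplication by $x_i$ is $\partial_i^*+\partial_i$, and $\partial_i\partial_j^*-\partial_j^*\partial_i$ is 1 for $i=j$ and 0 otherwise. Moving all starred operators to the left gives the Wick ordering identity

$$\frac{(y\cdot x)^m}{m!}=\sum_{a+b+2n=m}\frac{(y\cdot\partial^*)^a(y\cdot\partial)^b|y|^{2n}}{a!\,b!\,n!\,2^n},\qquad y\in\mathbf R^d .$$

Comparing coefficients in $y$ and applying the operators to the components of $T$, we obtain

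$$F_m=\sum_{a+b+2n=m}\frac{(\nabla^*)^aZ_{abn}}{a!\,b!\,n!\,2^n}.$$

Here $Z_{abn}$ arises from $T$ by taking $b$ divergences and $n$ traces. Equivalently, it arises from $\nabla^{m+b}Q$ by contracting $b$ pairs with $A$ and $n$ pairs with $A^2$, and applying $A$ to the remaining $a$ indices. By Lemma 1, $\|Z_{abn}\|\le\sqrt N\|\nabla^{m+b}Q\|$ at every point.

Apply the first part of Lemma 2 to $\nabla^iQ$, $i<D$, and the second to $(\nabla^*)^iZ_{abn}$, $i<a$. These are at most $CD^4$ polynomials of degree at most $D$. Outside an event of probability $CD^6/\lambda$, we thus have at $X$

$$|(\nabla^*)^aZ_{abn}|\le\lambda^a\|Z_{abn}\|\le\sqrt N\lambda^{a+m+b}|Q|\le\sqrt N\lambda^{2m}|Q|.$$

Consequently $|F_m|\le e^{5/2}\sqrt N\lambda^{2m}|Q|$. Summation over $m>k$ gives (6). ∎

### 3.2. Approximation of an arbitrary network by a polynomial

Put $\eta=1/\log d$ and $\mu=\min_jp_j$. The next lemma takes the place of a bound on the weights.

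**Lemma 4.** For every $f\in V$,

$$\|H_\eta f\|_{L^2(\gamma_\eta)}\le CNd^4\int|f|\mu\,dx .$$

*Proof.* Let $\|f\|_*$ be the norm in $L^1(\gamma_{1/2+\eta})$, and define the lower semicontinuous function

$$K(x)=\sup\{|H_\eta f(x)|:f\in V,\ \|f\|_*\le1\}.$$

We first show that

$$\Big(\int K^{1/2}d\gamma_{1/2}\Big)^2\le CNd^4. \tag{7}$$

Let $\|f\|_*\le1$. Maximizing $|\gamma_\eta(x+ix'-y)|/\gamma_{1/2+\eta}(y)$ over $y$ gives

$$|H_\eta f(x+ix')|\le\eta^{-d/2}\exp\big(|x|^2+|x'|^2/(2\eta)\big). \tag{8}$$

The region $|x|>d$ therefore contributes at most $2^{d/2}\eta^{-d/4}\Pr(|X|>d)\le1$ to the integral in (7).

For $|x|\le d$, (8) bounds $\zeta\mapsto H_\eta f(\zeta x)$ by $\exp(3d^3)$ on the disc $|\zeta|\le2$. By Cauchy's estimate, the Taylor polynomial $Q\in V_{d^4}$ of $H_\eta f$ at the origin differs from it by at most 1 on the ball $|x|\le d$. Give $V_{d^4}$ the norm $\int_{|x|\le d}|Q|d\gamma_{1/2}$. Our $Q$ has norm at most 2, because $\int|H_\eta f|d\gamma_{1/2}\le\|f\|_*$.

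By Auerbach's lemma, a finite dimensional normed space has a basis of unit vectors $e_i$ whose coordinate functionals have norm 1. With such a basis of $V_{d^4}$ we get $K\le1+2\sum_i|e_i|$ on the ball. The integral of $K$ over the ball is thus at most $3+2Nd^4$, and (7) follows.

Now let $f\in V$ be arbitrary, with $M=\int|f|\mu\,dx>0$, and put $v=1/2-\eta$. By (4), after rescaling, there are a constant $C_1$ and a set $S$ with $\gamma_v(S)\ge1/2$ on which $\gamma_v$ is at most $C_1$ times the density of $N(0,vI+\sqrt{2/d}\,B(\theta_j))$ for every $j$. Convolution with $\gamma_{1/2+\eta}$ gives $(1_S\gamma_v)*\gamma_{1/2+\eta}\le C_1\mu$. Hence

$$\int_S\|f(\cdot+y)\|_*\,d\gamma_v(y)\le C_1M .$$

It follows that $\|f(\cdot+y)\|_*\le4C_1M$ on a set of $y$ of $\gamma_v$-measure at least $1/4$. For these $y$, the translation invariance of $V$ gives $|H_\eta f(x)|\le4C_1M\,K(x-y)$ for all $x$. Taking fourth roots and integrating over these $y$, we obtain

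$$|H_\eta f|^{1/4}\le CM^{1/4}H_v(K^{1/4}).$$

Nelson's hypercontractive inequality states that $\|H_v\psi\|_{L^8(\gamma_\eta)}\le\|\psi\|_{L^2(\gamma_{\eta+v})}$ if $\eta/(\eta+v)\le1/7$. Applying it to $\psi=K^{1/4}$ gives

$$\|H_\eta f\|_{L^2(\gamma_\eta)}\le CM\Big(\int K^{1/2}d\gamma_{1/2}\Big)^2,$$

and (7) completes the proof. ∎

This estimate concerns points much nearer to the origin than the patterns. We now carry it outward.

**Lemma 5.** Let $N\le d^{k+1}$, and let $f=f_d\in V$ satisfy $\int|f|\mu\,dx\le d$. Put $u(x)=(H_{2\eta}f)(\sqrt{1-2\eta}\,x)$. Let $Q\in V_D$ be the Taylor polynomial of $u$ at the origin of degree $D=\lceil\log^3d\rceil$. Then $u(X)-Q(X)\to0$ in probability.

*Proof.* Parseval's identity for Hermite polynomials reads

$$\|H_\eta f\|^2_{L^2(\gamma_\eta)}=\sum_m\frac{\eta^m}{m!}\|\nabla^mH_{2\eta}f(0)\|^2 .$$

By Lemma 4, $\|\nabla^mu(0)\|\le d^C\sqrt{m!}\,\eta^{-m/2}$.

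Let $\Pi_m$ be the orthogonal projection onto $U_m$, and let $n=\lceil\log d\rceil$. For a unit tensor $T\in U_n$, Wick's formula expresses $\mathrm E\langle T,X^{\otimes n}\rangle^2$ as a sum over at most $(2n)^n$ pairings of the indices of $T\otimes T$. Each term is the inner product of two contractions of $T$, and is at most $N$ by Lemma 1. Summing over an orthonormal basis of $U_n$ gives

$$\mathrm E\|\Pi_nX^{\otimes n}\|^2\le N^2(2n)^n .$$

Since $N\le e^{(k+1)n}$, with probability tending to 1 we have both $\|\Pi_nX^{\otimes n}\|\le(C\sqrt n)^n$ and $|X|\le d$.

Write $m=an+b$ with $0\le b<n$. Then $U_m\subset U_n^{\otimes a}\otimes(\mathbf R^d)^{\otimes b}$. On the above event, for all $m$,

$$\|\Pi_mX^{\otimes m}\|\le\|\Pi_nX^{\otimes n}\|^a|X|^b\le(C\sqrt n)^md^n .$$

As $\nabla^mu(0)\in U_m$, the term of degree $m$ in the Taylor series of $u(X)$ is at most $d^{C+n}(C\log d/\sqrt m)^m$ in absolute value. The terms with $m>D$ add up to at most $d^{C+n}2^{-D}$, which tends to 0. ∎

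### 3.3. Approximation of the least risk

**Lemma 6.** Let $0<\delta<1$, $\kappa=\delta/(100(k+1))$, $N\le d^{k+1-\delta}$ and $D\le d^{3\kappa}$. Suppose that $u_d$ are Borel functions, $Q_d\in V_D$, and $u_d(X)-Q_d(X)\to0$ in probability. Then $\liminf R_d(u_d)\ge\rho_k$ for losses of either type. This remains true if each $\theta_j$ in (3) is replaced by a sequence converging to $\theta_j$.

*Proof.* We write the risk as an average of $r$-dimensional integrals. For $\tau\in\mathbf R^r$ put $M_\tau=I+B(\tau)/\sqrt{2d}$, which is invertible for almost every $\tau$. Insert $1=\int\nu(t(x)-\tau)d\tau$ in the risk and, for each $\tau$, substitute $M_\tau x$ for $x$. This gives $R_d(u_d)=\mathrm EJ_d(X)$, where

$$J_d(x)=\sum_j\pi_j\int\ell_j(u_d(M_\tau x))W_j(\tau,x)d\tau,$$

$$W_j(\tau,x)=\nu(t(M_\tau x)-\tau)\,\frac{|\det M_\tau|\,p_j(M_\tau x)}{\gamma(x)} .$$

Fix $\tau$. We have

$$t_a(M_\tau X)-t_a(X)=X\cdot B_aB(\tau)X/d+O(|X|^2d^{-3/2}),$$

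which tends in probability to the $a$-th coordinate of $\tau$. The fraction in $W_j$ is of the form $p_E/\gamma$, and (4) applies to it with $\theta=\theta_j-\tau$. Hence

$$W_j(\tau,X)-\nu(t(X)+\tau-\theta_j)\to0\quad\text{in probability}. \tag{9}$$

Let $q_x$ be the Taylor polynomial of degree $k$ of $\tau\mapsto Q_d(M_\tau x)$ at $\tau=0$. Apply Lemma 3 with $sA=B(\tau)/\sqrt{2d}$, $s=O(d^{-1/2})$ and $\lambda=D^6\log d$. Then $\lambda^2|s|\to0$, and the coefficient of $|Q(X)|$ in (6) is

$$O\big(d^{-\delta/2+36(k+1)\kappa}\log^{2k+2}d\big)=o(1).$$

By the second part of (4), $u_d-Q_d$ also tends to 0 in probability at $M_\tau X$. Thus

$$\frac{u_d(M_\tau X)-q_X(\tau)}{1+|q_X(0)|}\to0\quad\text{in probability}. \tag{10}$$

Let $\Delta_d(\tau,x)$ be the sum of the absolute values of the expressions in (9), for all $j$, and in (10). By dominated convergence, $\mathrm E\int\min(1,\Delta_d(\tau,X))\nu(\tau)d\tau\to0$.

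Fix $L>\sqrt r$. Since $\mathrm E|t(X)|^2=r$, there are numbers $\varepsilon_d\to0$ and sets of $\gamma$-measure at least $1-r/L^2-o(1)$ on which

$$|t(x)|\le L,\qquad\int\min(1,\Delta_d(\tau,x))\nu(\tau)d\tau\le\varepsilon_d .$$

As $J_d\ge0$, we can choose $x_d$ in these sets with

$$(1-r/L^2-o(1))\,J_d(x_d)\le R_d(u_d).$$

Take a subsequence along which $R_d(u_d)$ tends to its lower limit, $t(x_d)\to t_0$, and $\Delta_d(\tau,x_d)\to0$ for almost every $\tau$. The polynomials $q_{x_d}$ lie in a fixed finite dimensional space. After passing to a further subsequence, one of two cases occurs.

In the first, $q_{x_d}\to q$. Then $u_d(M_\tau x_d)\to q(\tau)$ almost everywhere, and Fatou's lemma gives $\liminf J_d(x_d)\ge\rho(q(\cdot-t_0))\ge\rho_k$.

In the second, $\|q_{x_d}\|\to\infty$ and $q_{x_d}/\|q_{x_d}\|\to q\ne0$. Then $u_d(M_\tau x_d)$ tends almost everywhere to $\pm\infty$, with the sign of $q(\tau)$. For type (A), Fatou's lemma gives $J_d(x_d)\to\infty$. For type (B), Fatou's lemma and bounded convergence give

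$$\liminf J_d(x_d)\ge\lim_{s\to\infty}\rho(sq(\cdot-t_0))\ge\rho_k .$$

In both cases $\liminf R_d(u_d)\ge(1-r/L^2)\rho_k$. We finish by letting $L\to\infty$. ∎

**Theorem 7.** Consider the categories (3). Let $k\ge0$ be an integer, $0<\delta<1$ and $\kappa=\delta/(100(k+1))$. For losses of type (A), take infima over all networks (2) with $N$ hidden layer units. For losses of type (B), take them over the $\kappa$-moderate ones. There is $C_0=C_0(k,r)$ such that

$$\liminf_{d\to\infty}\ \inf_fR_d(f)\ge\rho_k\quad\text{if }N\le d^{k+1-\delta}, \tag{11}$$

$$\limsup_{d\to\infty}\ \inf_fR_d(f)\le\rho_k\quad\text{if }N\ge C_0d^k. \tag{12}$$

In particular, the least risk tends to $\rho_k$ when both conditions hold. In (12), any value above $\rho_k$ is reached by logistic units with $|w_i|\le1$ and outer weights polynomial in $d$.

*Proof.* We begin with (11) for type (A). It suffices to consider a sequence $f_d$ with bounded risks. By convexity, $\sum_j\pi_j\ell_j(y)\ge|y|/C-C$. Since $\ell_j\ge0$ and $p_j\ge\mu$, the integrals $\int|f_d|\mu\,dx$ are bounded. Let $u_d$ and $Q_d$ be given by Lemma 5.

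A pattern from $\omega_j$ can be written as $\sqrt{1-2\eta}\,X_j+Y$. Here $Y$ has distribution $\gamma_{2\eta}$, and the independent vector $X_j$ has the distribution (3) with $\theta_j/(1-2\eta)$ in place of $\theta_j$. Jensen's inequality gives

$$R_d(f_d)\ge\sum_j\pi_j\mathrm E\,\ell_j(u_d(X_j)).$$

By Lemma 6, the lower limit of the right hand side is at least $\rho_k$.

For type (B) we use Bernstein's theorem ([15], Theorem 8.2, with ellipse parameter $1+1/L$). If $L\ge1$ and a function is holomorphic and bounded by $M$ for $|\operatorname{Re}z|\le2L$, $|\operatorname{Im}z|\le1$, then a polynomial of degree at most $D$ approximates it on $[-L,L]$ within

$$2ML\,e^{-D/(2L)}. \tag{13}$$

This applies to $\sigma(z+b_i)$ with $M=1$. Take $L=d^\kappa\log d$ and $D=\lfloor d^{3\kappa}\rfloor$. With probability tending to 1, all $|w_i\cdot X|$ are at most $L$. On this event a $\kappa$-moderate network differs from a member of $V_D$ by at most $2L\exp(d^\kappa-D/(2L))\to0$. Lemma 6 again gives (11).

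To prove (12), fix $q$ of degree at most $k$. Diagonalizing each $B_a$, we write $q(t(x))$ as a linear sum of $O(d^k)$ products of at most $2k$ linear forms with unit coefficient vectors. By polarization, it is a constant plus a linear sum of $O(d^k)$ powers $(w\cdot x)^n$ with $1\le n\le2k$ and $|w|\le2k$. The coefficients are polynomially bounded in $d$, and the constant in the number of terms depends only on $k$ and $r$.

Choose $b$ with $\sigma^{(n)}(b)\ne0$. Since $\sigma^{(n+1)}$ is bounded,

$$\Big|s^{-n}\sum_{l=0}^n(-1)^{n-l}\binom nl\sigma(b+lsy)-\sigma^{(n)}(b)y^n\Big|\le Cs|y|^{n+1}\qquad(s>0).$$

Take for $s$ a sufficiently high negative power of $d$. We get networks $f_d$ with at most $C_0d^k$ units and weights as stated, such that every moment of $f_d-q(t)$ under $p$ tends to 0. The losses are continuous and of at most polynomial growth, so $R_d(f_d)\to\rho(q)$. Taking the infimum over $q$ proves (12). ∎

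### 3.4. Approximation for three categories

Let $\omega_1,\omega_2,\omega_3$ be equally probable centred normal categories with covariance matrices

$$(1-\sqrt{2/d}\,)I,\qquad I,\qquad(1+\sqrt{2/d}\,)I .$$

We consider three requirements on the output unit for $\omega_2$.

- **(a)** The cross entropy exceeds its Bayesian minimum by at most $\varepsilon$.
- **(b)** $\|f-g_2\|_{L^2(p)}\le\varepsilon$.
- **(c)** $\|\sigma(f)-P(\omega_2|\cdot)\|_{L^2(p)}\le\varepsilon$, where the units are logistic, $|w_i|\le\log d$ and $\sum_{i\ge1}|a_i|\le d^{\log d}$.

In (a) and (b) the weights are unrestricted, and we may allow either all activation functions of (2) or the logistic function alone.

**Corollary 8.** Let $N(d,\varepsilon)$ be the least number of hidden layer units meeting a given one of these requirements. There is an absolute constant $C$ such that, for every sufficiently small $\varepsilon>0$ and all $d\ge d_0(\varepsilon)$,

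$$C^{-1}\log^\alpha(1/\varepsilon)\le\frac{\log N(d,\varepsilon)}{\log d}\le C\log^\alpha(1/\varepsilon),$$

where $\alpha=2$ for (a) and (b), and $\alpha=3/2$ for (c).

*Proof.* This is (3) with $r=1$, $B_1=I$ and $\theta_j=j-2$. In the limiting problem the density of $t$ is $\bar p(t)=\frac13\sum_j\nu(t-\theta_j)$, and (1) becomes

$$g(t)=\tfrac12-\log(2\cosh t).$$

The functions $\log(p_j/p_2)$ are affine in $t$ with convergent coefficients, so $|g_2-g(t)|\le o(1)(1+|t|)$. Hence the minimum risk $R_d(g_2)$ tends to $\rho(g)$, both for the cross entropy and for the square error of a logistic output. Denote $\rho_k-\rho(g)$ for these two losses by $e_k$ and $e_k'$. We shall prove, for large $k$,

$$e^{-C\sqrt k}\le e_k\le\tfrac18\inf_{\deg q\le k}\int(q-g)^2\bar p\,dt\le e^{-\sqrt k/C}, \tag{14}$$

$$e^{-Ck^{2/3}}\le e_k'\le e^{-k^{2/3}/C}. \tag{15}$$

Theorem 7 then gives the result for (a) and (c). The lower bound for (b) follows because the excess cross entropy is at most $\frac18\|f-g_2\|^2_{L^2(p)}$. The upper bound for (b) follows from (14) and the networks constructed for (12).

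*Upper bounds.* The middle inequality of (14) holds because $\sigma'\le1/4$. The function $g'=-\tanh$ is bounded for $|\operatorname{Im}t|\le1$, so $|g^{(m)}|\le Cm!$ on $\mathbf R$ for $m\ge1$. The density $\bar p$ is at most a constant multiple of that of $N(0,2)$. Apply Parseval's identity to $g^{(m)}$ for this normal weight. For $m\le k/2$, it bounds the squared norm of the part of $g$ of Hermite degree above $k$ by $C(m!)^2(4/k)^m$. Taking $m=\lfloor\sqrt k/4\rfloor$ gives the last inequality of (14).

For (15), apply (13) to $g$ with $D=k$, $L=k^{1/3}$ and $M=CL$. The region $|t|>L$ contributes at most its probability, which is at most $2e^{-(L-1)^2/2}$.

*A test function.* Let $n\in\{k+1,k+2\}$ be even, let $0<s\le1$, and put

$$\psi(t)=\frac{s^n}{\sqrt{n!}}\,\frac{d^n}{dt^n}e^{-t^2/(2s^2)} .$$

Cramér's inequality for Hermite polynomials, $|He_n(y)|\le2\sqrt{n!}\,e^{y^2/4}$, gives $|\psi|\le2e^{-t^2/(4s^2)}$. The function $\psi$ is orthogonal to every $q$ of degree at most $k$. The Fourier transform of $-g''=\cosh^{-2}t$ is $\pi y/\sinh(\pi y/2)$. Hence, by Plancherel's formula,

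$$\Big|\int(q-g)\psi\,dt\Big|=\frac{\pi s}{\sqrt{2\pi\,n!}}\int_{\mathbf R}\frac{y^{n-1}e^{-y^2/2}}{\sinh(\pi y/(2s))}dy\ \ge\ e^{-C\sqrt n/s}. \tag{16}$$

For the last step, the integrand is nonnegative, so we may keep only $\sqrt n\le y\le\sqrt n+1$ and use Stirling's formula.

*Lower bound in (14).* We have $|g|\le|t|+1$ and $\sigma'(y)\ge e^{-|y|}/4$. By convexity, the excess cross entropy at $t$ is at least $C^{-1}e^{-|t|}\min(|q-g|^2,|q-g|)$. Thus $\rho(q)-\rho(g)\ge J/C$, where

$$J=\int\min(|q-g|^2,|q-g|)\,e^{-t^2}dt .$$

With $s=1/2$, the left hand side of (16) is at most $C(J+\sqrt J)$. This proves (14).

*Lower bound in (15).* Put $L=k^{1/3}$ and $J'=\int_{-L}^L\min(1,|q-g|)^2dt$. The same bounds on $g$ and $\sigma'$ give

$$\int(\sigma(q)-\sigma(g))^2\bar p\,dt\ge e^{-CL^2}J' .$$

We may assume $J'<L/(2k^2)$, since otherwise the bound follows. Let $M$ be the maximum of $|q|$ on $[-L,L]$. By Markov's inequality $|q'|\le k^2M/L$, we have $|q|\ge M/2$ on a subinterval of length $L/(2k^2)$. The assumption on $J'$ therefore forces $M\le2(L+2)$. Consequently $\int_{-L}^L|q-g|^2dt\le CL^2J'$. For $|t|>L$, comparison with the Chebyshev polynomial gives $|q(t)|\le M(2|t|/L)^k$.

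Take $s=L/(4\sqrt n)$, so that $|\psi|\le2e^{-4nt^2/L^2}$. Then (16) yields

$$e^{-Ck^{2/3}}\le CL^2\big(\sqrt{J'}+e^{-k}\big).$$

Hence $J'\ge e^{-Ck^{2/3}}$ for large $k$, with a larger $C$, and (15) follows. ∎

## 4. Discussions

The small networks of [4] and [6] depend on the discriminant function being a polynomial of low degree. Theorem 7 gives a converse for the categories (3). Under a loss of type (A), no choice of weights or of admissible activation functions lets a network of polynomial size do asymptotically better than polynomials in $t$. Each further degree in $t$ costs a factor $d^{1+o(1)}$. If several output units share the hidden layer and their risks are added, the theorem applies to each of them, and the limits add.

For the categories of Corollary 8, the pairwise log ratios are affine in $|x|^2$. By [6], $d+1$ units therefore suffice if the outputs are normalized jointly afterwards. The corollary measures what such a step saves. If $\omega_1$ and $\omega_3$ are merged into one category, joint normalization is the same as one logistic output. The bounds of the corollary then hold for the two-category problem of a normal distribution against a mixture of two normal distributions.

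For losses of type (B), we have not removed the restrictions on the weights and the activation function, because Jensen's inequality is not available there. Nor have we determined the risk within the transitions $N=d^{k+o(1)}$, or whether learning finds the networks of (12). The lower bound (11) holds however the weights are learned.
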